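\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Mix}{MIX}

\title{\bf Nested Gradient Oracles for Decentralized Saddle Point Problems:\\ Linear Speedup at No Extra Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $m$ nodes, each holding $n$ smooth components, has to solve a composite strongly convex-strongly concave saddle point problem by exchanging compressed messages. We give an algorithm that reaches accuracy $\epsilon$ with $O((n+\kappa+\kappa\sqrt{n/m})\log(1/\epsilon))$ component gradients per node and, in the same run, $O((1+\delta)\kappa\sqrt{\kappa_g}\log(1/\epsilon))$ expected communication rounds. Here $\kappa$ and $\kappa_g$ are the condition numbers of the problem and the graph, and $\delta$ is the compression factor. The bound of Sharma, Narayanan and Balamurugan for this setting is quadratic in $\kappa$ and linear in $\kappa_g$. Even without compression, the best earlier gradient bound we know has $\kappa\sqrt n$ in place of $\kappa+\kappa\sqrt{n/m}$. The speedup costs no logarithmic factor in communication, and only the average of the local functions has to be convex-concave. A slightly sharper form of the gradient bound is optimal up to an absolute constant, even if communication is free.
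\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ f(x,y)+g(x)-r(y),\qquad f=\frac1m\sum_{i=1}^m f_i,\qquad f_i=\frac1n\sum_{j=1}^n f_{ij}. \tag{SPP}\label{spp}
\end{equation}
The smooth components $f_{i1},\dots,f_{in}$ are stored at node $i$ of a fixed connected graph with $m\ge2$ nodes. The convex functions $g$ and $r$ are known everywhere, and there is no server. Two resources are counted. In a \emph{gradient round}, each node evaluates the gradient of one of its components at one point. In a \emph{communication round}, each node sends one compressed vector to its neighbors.

Sharma, Narayanan and Balamurugan \cite{source} study \eqref{spp} when every $f_{ij}$ is smooth and every $f_i$ is strongly convex-strongly concave, with condition number $\kappa_f$. Their method C-DPSSG switches from a stochastic gradient oracle to an SVRG oracle. With uniform sampling, which minimizes their bound, their Theorem~1 gives $O((\Upsilon+1/p)\log(1/\epsilon))$ iterations, where
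\[
\Upsilon=(1+\delta)\big(\kappa_f^2+\kappa_g+\sqrt\delta\,\kappa_g\kappa_f^2\big)
\]
and $p$ is the probability of refreshing the SVRG reference point. An iteration takes $O(1)$ communication rounds and, on average, $2+pn$ gradient rounds. For exact communication, Kovalev et al.\ \cite{kovalev} need only $n+\kappa_f\sqrt n$ gradient rounds and $\kappa_f\sqrt{\kappa_g}$ communication rounds per unit of $\log(1/\epsilon)$.

Neither gradient bound improves as the network grows. A single machine holding all $mn$ components needs $mn+\kappa_f\sqrt{mn}$ gradients per unit of $\log(1/\epsilon)$ \cite{am}. An even division of that work, or linear speedup, would give each node $n+\kappa_f\sqrt{n/m}$. The difficulty is that the sampling variance drops by the factor $m$ only after averaging over the whole network, while a budget of $\kappa_f\sqrt{\kappa_g}$ rounds allows each step to reduce disagreement by only a constant factor. Our \textbf{contributions} are as follows.
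\begin{enumerate}
\item We obtain $n+\kappa_f+\kappa_f\sqrt{n/m}$ gradient rounds together with $(1+\delta)\kappa_f\sqrt{\kappa_g}$ compressed communication rounds (Theorem~\ref{thm:main}). Neither count exceeds its counterpart in \cite{source} or \cite{kovalev} by more than a constant factor. For large $\kappa_f$ the gradient count is smaller than that of \cite{kovalev} by a factor $\sqrt{\min\{m,n\}}$.
\item We remove all convexity assumptions on the local functions. The modulus of strong convexity-concavity is that of $f$, and smoothness is needed only in mean square.
\item We verify that the gradient bound of Theorem~\ref{thm:main} cannot be lowered, even on the smaller problem class of \cite{source} (Proposition~\ref{prop:lower}).
\end{enumerate}

\textbf{Notations:} Put $z=(x,y)$, $h(z)=g(x)+r(y)$ and $F_{ij}=(\nabla_xf_{ij},-\nabla_yf_{ij})$, and define $F_i$ and $F$ likewise from $f_i$ and $f$. The Euclidean norm is $|\cdot|$. A bold letter denotes a \emph{stack} $\bb a=(a^1,\dots,a^m)$ of one vector per node. Its mean is $\bar a$ and its disagreement is $\bb a^\perp=\bb a-\bar a$, where a vector is identified with the constant stack. We use $\ip{\bb a}{\bb b}=\frac1m\sum_i\ip{a^i}{b^i}$, so that $\|\bb a\|^2=|\bar a|^2+\|\bb a^\perp\|^2$. The stack $(F_i(w^i))_i$ is written $\bb F(\bb w)$, and its mean $\bar F(\bb w)$. Proximal maps and the compressor $Q$ act node by node. The symbols $O$, $\Omega$ and $\lesssim$ hide absolute constants only. The parameters $L,\Lambda,\mu,\kappa,\delta,W,\kappa_g$ are specified in Section~\ref{sec:ass}.

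\textbf{Paper Organization:} Section~\ref{sec:dev} builds one stage of the algorithm, and Section~\ref{sec:ass} lists the assumptions. Section~\ref{sec:stage} states what a stage achieves. Section~\ref{sec:main} gives the full method and its complexity, and Section~\ref{sec:rel} compares it with earlier work. All proofs are in the appendix.

\section{Algorithm Development}\label{sec:dev}

\textbf{Compressed averaging.} Call a stack \emph{public} if each entry is known to its node and to that node's neighbors. A \emph{register} is a pair $\mathsf A=(\bb a,\hat{\bb a})$ with $\hat{\bb a}$ public. Registers are added and scaled componentwise, and
\[
[\mathsf A]^2=\|\bb a-\bar a\|^2+\|\hat{\bb a}-\bar a\|^2
\]
defines a seminorm on them. Any stack $\bb a$ gives a register $(\bb a,0)$ with $[(\bb a,0)]=\|\bb a\|$. All communication takes place inside Algorithm~\ref{alg:mix}, which reduces $[\mathsf A]^2$ by a prescribed factor $\vartheta$.

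\begin{algorithm}[h]
\caption{$\Mix_\vartheta(\bb a,\hat{\bb a})$, for $0<\vartheta\le1$}\label{alg:mix}
\begin{algorithmic}[1]
\STATE $\gamma=1/(5\sqrt{\kappa_g})$,\quad $\mathcal M=(I-W)/(25\lambda_{\max}(I-W))$,\quad $\bb p=0$
\FOR{$\lceil 3\gamma^{-1}\log(80/\vartheta)\rceil$ iterations}
\STATE $\bb p\leftarrow(\bb p-\mathcal M\hat{\bb a})/(1+2\gamma)$,\quad $\bb a\leftarrow\bb a+\bb p$
\STATE Repeat $\lceil5(1+\delta)\rceil$ times, sending each output of $Q$: \ $\hat{\bb a}\leftarrow\hat{\bb a}+Q(\bb a+\bb p-\hat{\bb a})/(1+\delta)$
\ENDFOR
\STATE \textbf{RETURN:} $(\bb a,\hat{\bb a})$
\end{algorithmic}
\end{algorithm}

\textbf{Difference oracle $\cD_b(\bb w,\bb w')$.} Node $i$ draws $b$ uniform indices $j$, independently of each other and of the other nodes. It returns the average of $F_{ij}(w^i)-F_{ij}(w'^i)$ over these indices. This takes $2b$ gradient rounds. We write $\cD_\infty(\bb w,\bb w')=\bb F(\bb w)-\bb F(\bb w')$, which takes $2n$.

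\textbf{Correction oracle $\mathrm{COR}(\sW)$.} The nodes evaluate gradients at different points, which biases the average gradient. The following procedure cancels the bias. Draw an integer $I\ge1$ with $\Pr(I=j)=2^{-j}$, common to all nodes. Starting from $\sW^{(0)}=\sW$, compute $\sW^{(j)}=(\bb w^{(j)},\hat{\bb w}^{(j)})=\Mix_{1/4}(\sW^{(j-1)})$ for $j\le I$. Return
\[
\bb c=2^I\,\cD_1(\bb w^{(I)},\bb w^{(I-1)}).
\]
The integers $I$ do not depend on the data, so a seed agreed in advance provides them.

\textbf{Nested reference points.} A stage has $T=2^J$ steps, $J\ge1$. The \emph{level} $\nu(t)$ of step $t$ is the exponent of the largest power of two dividing $t$, and $t^-=t-2^{\nu(t)}$. The gradient estimate at step $t$ is the one from step $t^-$ plus a sampled difference. High levels are rare, so they can afford large batches and accurate averaging.

A sample of level $k$ is reused for $2^k$ steps. To offset the resulting correlation, step $t$ is pulled slightly toward the iterate at each of the times $t_k=2^k\lfloor(t-1)/2^k\rfloor$. Note that $t_0=t-1$. Set
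\begin{equation}\label{eq:par}
K=\min\{J,\lceil\log_2\sqrt{mn}\,\rceil\},\qquad \beta_k=2^{-4-(K+3k)/4},\qquad
b_k=\begin{cases}\lceil 1/(m\beta_k^2)\rceil,&k<K,\\ \infty,&k\ge K.\end{cases}
\end{equation}
Let $\pi_k=\beta_k$ for $1\le k\le K$ and $\pi_0=1-\sum_{k=1}^K\beta_k$. For any sequence $(u_t)$, write $(Pu)_t=\sum_{k=0}^K\pi_ku_{t_k}$. The step size is $\eta=\theta/L$, where $\theta$ is the absolute constant of Lemma~\ref{lem:stage}.

\begin{algorithm}[h]
\caption{$\mathrm{STAGE}(\sW_0,\bb v_0)$, with $\sW_0=(\bb w_0,\hat{\bb w}_0)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE $\bb z_0=\bb w_0$
\FOR{$t=1,\dots,T$ (omit lines 5--7 when $t=T$)}
\STATE $\bb a_t=(P\bb z)_t-\eta\bb v_{t-1}$,\quad $\bb u_t=\prox_{\eta h}(\bb a_t)$
\STATE $\sW_t=(\bb w_t,\hat{\bb w}_t)=\Mix_{\theta/\Lambda}(\bb u_t,\hat{\bb w}_{t-1})$
\STATE $\bb d_t=\cD_{b_{\nu(t)}}(\bb w_t,\bb w_{t^-})$
\STATE $\bb v_t=\bb v_{t^-}+\tilde{\bb d}_t$, where $\tilde{\bb d}_t$ is the first component of $\Mix_{16^{-\nu(t)}}(\bb d_t,0)$
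\STATE $\bb c_t=\mathrm{COR}(\sW_t)$,\quad $\bb z_t=\bb w_t-\eta(\bb v_t-\bb v_{t-1}+\bb c_t)$
\ENDFOR
\STATE \textbf{RETURN:} $\sW^+=\frac1T\sum_{t=1}^T\sW_t$
\end{algorithmic}
\end{algorithm}

\section{Assumptions}\label{sec:ass}

\begin{assumption}\label{a:mon}
The average $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. The functions $g$ and $r$ are closed, proper and convex, and each node can evaluate their proximal maps.
\end{assumption}

\begin{assumption}\label{a:sm}
There are $L>0$ and $\Lambda\ge1$ such that, for all $z,z'$,
\[
\frac1{mn}\sum_{i,j}|F_{ij}(z)-F_{ij}(z')|^2\le L^2|z-z'|^2,\qquad
\max_i\frac1n\sum_j|F_{ij}(z)-F_{ij}(z')|^2\le\Lambda L^2|z-z'|^2 .
\]
\end{assumption}

\begin{assumption}\label{a:q}
Each round uses fresh compression randomness, with $\E Q(u)=u$ and $\E|Q(u)-u|^2\le\delta|u|^2$ for all $u$.
\end{assumption}

\begin{assumption}\label{a:w}
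The weight matrix $W$ is symmetric, and its off-diagonal entries vanish outside the edges. The matrix $I-W$ is positive semidefinite, with kernel spanned by the all-ones vector.
\end{assumption}

Let $\kappa=L/\mu\ge1$, and let $\kappa_g$ be the ratio of the largest to the smallest positive eigenvalue of $I-W$. The operator $F$ is $\mu$-strongly monotone, and the unique saddle point $z^\star$ satisfies $-F(z^\star)\in\partial h(z^\star)$.

The second inequality of Assumption~\ref{a:sm} follows from the first with $\Lambda=m$, so it only names a parameter. The assumptions of \cite{source} bound the four block Lipschitz constants of every $\nabla f_{ij}$. Each $F_{ij}$ is then Lipschitz with twice the largest of these constants. Hence \emph{in the setting of \cite{source}, Assumptions~\ref{a:mon}--\ref{a:w} hold with $\kappa=2\kappa_f$ and $\Lambda=1$}.

\section{Understanding the Behavior of One Stage}\label{sec:stage}

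Assumptions~\ref{a:mon}--\ref{a:w} are in force from now on. The first two lemmas describe the building blocks.

\begin{lemma}\label{lem:mix}
$\Mix_\vartheta$ preserves the mean of the first component, satisfies $\E[\Mix_\vartheta(\mathsf A)]^2\le\vartheta[\mathsf A]^2$, and takes $O((1+\delta)\sqrt{\kappa_g}\log(2/\vartheta))$ communication rounds.
\end{lemma}

\begin{lemma}\label{lem:or}
Let $\Gamma(\bb w,\bb w')=3L^2(|\bar w-\bar w'|^2+\Lambda\|\bb w^\perp\|^2+\Lambda\|\bb w'^\perp\|^2)$. For $1\le b\le\infty$, the stack $\bb d=\cD_b(\bb w,\bb w')$ satisfies
\begin{equation}\label{eq:D}
\E\bb d=\bb F(\bb w)-\bb F(\bb w'),\qquad \E\|\bb d\|^2\le\Gamma(\bb w,\bb w'),\qquad \E|\bar d-\E\bar d|^2\le\frac{\Gamma(\bb w,\bb w')}{mb}.
\end{equation}
For $\sW=(\bb w,\hat{\bb w})$, the stack $\bb c=\mathrm{COR}(\sW)$ satisfies
\begin{equation}\label{eq:cor}
\E\bar c=F(\bar w)-\bar F(\bb w),\qquad \E\|\bb c\|^2\le15L^2\Lambda[\sW]^2 .
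\end{equation}
\end{lemma}

We measure progress by the convex function $\cE(\sW)=|\bar w-z^\star|^2+\Lambda[\sW]^2$, which is at least $\|\bb w-z^\star\|^2$. The next lemma is the main step of the analysis.

\begin{lemma}\label{lem:stage}
There are absolute constants $\theta\in(0,1)$ and $C_1\ge1$ such that, for every input of Algorithm~\ref{alg:stage},
\begin{equation}\label{eq:stage}
\E\,\cE(\sW^+)\le C_1\Big(\frac\kappa T\,\cE(\sW_0)+\frac1{\mu^2}\|\bb v_0-\bar F(\bb w_0)\|^2\Big).
\end{equation}
The stage takes $O(T+T\sqrt{n/m})$ gradient rounds and $O((1+\delta)T\sqrt{\kappa_g}\log(2\Lambda))$ expected communication rounds.
\end{lemma}

Thus $O(\kappa)$ steps halve the error, provided the stage starts from a good estimate of the average gradient.

\section{Switching between Exact and Sampled Oracles}\label{sec:main}

\subsection{Determining the Switching Period}

When $\kappa\ll\sqrt{mn}$, a full gradient costs more than a stage. We therefore compute one only every $H$ stages, and update it in between with geometrically shrinking batches. Let $T$ be the smallest power of two that is at least $4C_1\kappa$, and set
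\[
H=\max\Big\{1,\Big\lfloor\log_2\frac{mn}{200C_1\kappa^2}\Big\rfloor\Big\},\qquad
\vartheta_\ell=\frac1{8000\,C_1\kappa^2\chi_\ell},
\]
where $\chi_\ell=2^H$ if $\ell$ is a positive multiple of $H$, and $\chi_\ell=1$ otherwise. Unlike the switching point of \cite{source}, these parameters do not depend on $z^\star$.

\begin{algorithm}[h]
\caption{Decentralized nested gradient method with compression}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} a common point $z_0$. Set $\sW^0=(z_0,z_0)$, $\sV^{-1}=(0,0)$, $\bb y^{-1}=0$, $R=\lceil\log_2(1/\epsilon)\rceil$
\FOR{$\ell=0,\dots,R-1$, with $j=\ell\bmod H$}
\STATE $\bb y^\ell=\bb F(\bb w^\ell)$ if $j=0$; otherwise $\bb y^\ell=\bb y^{\ell-1}+\cD_{\lceil n2^{-j/2}\rceil}(\bb w^\ell,\bb w^{\ell-1})$
\STATE $\sV^\ell=(\bb v^\ell,\hat{\bb v}^\ell)=\Mix_{\vartheta_\ell}\big(\sV^{\ell-1}+(\bb y^\ell-\bb y^{\ell-1},0)\big)$
\STATE $\sW^{\ell+1}=(\bb w^{\ell+1},\hat{\bb w}^{\ell+1})=\mathrm{STAGE}(\sW^\ell,\bb v^\ell)$
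\ENDFOR
\STATE \textbf{RETURN:} $\bb w^R$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity of Algorithm \ref{alg:main}}

Accuracy is measured relative to $\Phi_0=|z_0-z^\star|^2+\|\bb F(z_0)\|^2/L^2$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:mon}--\ref{a:w}, for $0<\epsilon\le1/2$, the output of Algorithm~\ref{alg:main} satisfies $\E\|\bb w^R-z^\star\|^2\le\epsilon\,\Phi_0$. The number of gradient rounds is always $O(G)$, where
\begin{equation}\label{eq:G}
G=n+\Big(\kappa+\frac{n}{\log(1+\sqrt{mn}/\kappa)}\Big)\log\frac1\epsilon\ \lesssim\ \Big(n+\kappa+\kappa\sqrt{\frac nm}\Big)\log\frac1\epsilon .
\end{equation}
The expected number of communication rounds is
\[
O\Big((1+\delta)\,\kappa\sqrt{\kappa_g}\,\log(2\Lambda)\log\frac1\epsilon\Big).
\]
In the setting of \cite{source}, these bounds hold with $\kappa_f$ in place of $\kappa$ and without the factor $\log(2\Lambda)$.
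\end{theorem}

We compare the coefficients of $\log(1/\epsilon)$; the initial quantities inside the logarithm differ between papers. For every $p$, the bound of \cite{source} is at least $n+\kappa_f^2$ for gradients and at least $(1+\delta)(\kappa_f^2+\kappa_g)$ for communication. Since $2\kappa_f\sqrt n\le n+\kappa_f^2$ and $2\kappa_f\sqrt{\kappa_g}\le\kappa_f^2+\kappa_g$, Theorem~\ref{thm:main} is no worse in any regime. For $m\le n$, the total number of gradients over all nodes is $O((mn+\kappa\sqrt{mn})\log(1/\epsilon))$, which is the single-machine bound.

The next statement is included so that the sharpness of \eqref{eq:G} can be checked within this paper.

\begin{proposition}\label{prop:lower}
Let $m\ge2$, $n\ge1$, $\kappa\ge2$ and $0<\epsilon\le1/256$, and let $d_x=d_y$ be large enough in terms of these parameters. Consider any randomized algorithm with unlimited communication that uses at most $\tau$ gradient rounds. If it guarantees $\E\|\bb w-z^\star\|^2\le\epsilon\,\Phi_0$ on every problem with condition number $\kappa$ and $\Lambda=1$, then $\tau=\Omega(G)$. This remains true when $g=r=0$, every $F_{ij}$ is $L$-Lipschitz, and every $f_{ij}$ is a $\mu$-strongly convex-strongly concave quadratic.
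\end{proposition}

\section{Related Work}\label{sec:rel}

Table~\ref{tab} lists the closest results. An earlier compressed method for \eqref{spp} appears in \cite{snb22}.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
Method&Compression&Convexity needed for&Gradient rounds&Communication rounds\\
\midrule
C-DPSSG \cite{source}, $p=1/n$&yes&every $f_i$&$n+\Upsilon$&$n+\Upsilon$\\
Luo and Ye \cite{luoye}, $h=0$&no&$f$&$n+\kappa_f\sqrt n$&$(n+\kappa_f\sqrt n)\sqrt{\kappa_g}\log(\kappa_fn)$\\
Kovalev et al.\ \cite{kovalev}&no&every $f_i$&$n+\kappa_f\sqrt n$&$\kappa_f\sqrt{\kappa_g}$\\
Theorem~\ref{thm:main}&yes&$f$&$n+\kappa_f+\kappa_f\sqrt{n/m}$&$(1+\delta)\kappa_f\sqrt{\kappa_g}$\\
\bottomrule
\end{tabular}
\caption{Coefficients of $\log(1/\epsilon)$ in the setting of \cite{source}, up to absolute constants.}\label{tab}
\end{table}

With a server, the term $\kappa\sqrt{n/m}$ follows from the minibatch method of \cite{kovalev} applied to the pooled data. Simulating a server by accurate gossip at every step adds logarithmic factors to the communication, as in \cite{luoye}. Theorem~\ref{thm:main} avoids them. For $\delta=0$ and $\Lambda=1$, it has the order $\kappa\sqrt{\kappa_g}\log(1/\epsilon)$ of the communication lower bound of \cite{kovalev}, which concerns span methods on worst-case networks. The computation lower bound of that paper, of order $n+\kappa\sqrt n$, is also an existence statement over networks and has no parameter $m$. Theorem~\ref{thm:main} shows that it cannot be read as a per-node bound for each fixed $m$.

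The bounds of \cite{kovalev} distinguish the Lipschitz constant $L_0$ of the $F_i$, which governs communication, from the per-node mean-square constant $\bar L\ge L_0$, which governs computation. Our result adapts to this. The proof uses the components only through \eqref{eq:D}, and uses $n$ only as the price of an exact gradient. Multiply all batch sizes by $B=\min\{n,\lceil\bar L^2/L_0^2\rceil\}$, use exact differences if $B=n$, and replace $n$ by $\lceil n/B\rceil$ in the parameters. Then \eqref{eq:D} holds with $L=\sqrt2L_0$ and $\Lambda=1$. Communication is governed by $L_0$, and the gradient coefficient is $O(n+(B+\sqrt{nB/m})L_0/\mu)$. Up to a constant, this is again at most their $n+\sqrt n\,\bar L/\mu$.

Several ingredients are borrowed. The basic step is the forward-reflected-backward step \cite{mt}, and the pull toward a reference point is due to Alacaoglu and Malitsky \cite{am}. Nested reference points were introduced for nonconvex minimization in \cite{snvrg}. The outer estimator is that of SARAH \cite{sarah}, and a logarithmic denominator like the one in \eqref{eq:G} was found for minimization in \cite{hannah}. The correction oracle applies randomized truncation \cite{rg,asi} to the gossip limit. $\Mix$ combines public copies \cite{choco} with repeated compression \cite{huang}, and its Lyapunov function is of the type used in \cite{chenluo}. Its closest relative is Ascent-gossip \cite{ascent}, whose bound has one more factor $\log\kappa_g$.

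Single-machine lower bounds for span methods under mean-square smoothness are in \cite{hxz}. Lower bounds under individual smoothness for nonconvex and PL minimization are in \cite{peng}. The proof of Proposition~\ref{prop:lower} uses the hidden Haar matrix technique; see \cite{dem}.

\section{Conclusion}

The optimal number of gradient rounds for \eqref{spp} is attainable on any connected network, with compressed messages and without local convexity. In the setting of \cite{source}, this takes $O(1+\delta)$ times the communication rounds of the best uncompressed method. The algorithm needs a common random seed and knowledge of the problem constants. We have not optimized the absolute constants or run experiments, and we make no optimality claim for the factors $1+\delta$ and $\log(2\Lambda)$.

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Compressed Averaging: Proof of Lemma \ref{lem:mix}}

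The range of $\mathcal M$ consists of mean-zero stacks, so $\bar p=0$ throughout and $\bar a$ is preserved. Subtracting $\bar a$ from both $\bb a$ and $\hat{\bb a}$ changes no increment, so assume $\bar a=0$. On mean-zero stacks let $\ip{\bb b}{\bb b'}_\dagger=\ip{\bb b}{\mathcal M^\dagger\bb b'}$. Then $25\|\bb b\|^2\le\|\bb b\|_\dagger^2\le\gamma^{-2}\|\bb b\|^2$. Define
\[
\bb q=\bb p+\gamma\bb a,\qquad \bb e=\hat{\bb a}-\bb a-\bb p,\qquad V=\|\bb a\|^2+\|\bb q\|_\dagger^2,
\]
and let primes denote values after one iteration.

With $\bb r=\bb p-\bb p'+\bb e$, we have $\hat{\bb a}=\bb a'+\bb r$ and $\bb q'-\bb q=-\gamma\bb p'-\mathcal M(\bb a'+\bb r)$. Therefore
\begin{align*}
\|\bb q'\|_\dagger^2-\|\bb q\|_\dagger^2&=-2\gamma\ip{\bb p'}{\bb q'}_\dagger-2\ip{\bb a'}{\bb p'}-2\gamma\|\bb a'\|^2-2\ip{\bb r}{\bb q'}-\|\bb q'-\bb q\|_\dagger^2,\\
\|\bb a'\|^2-\|\bb a\|^2&=2\ip{\bb a'}{\bb p'}-\|\bb p'\|^2 .
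\end{align*}
Add these, and use $2\ip{\bb p'}{\bb q'}_\dagger=\|\bb p'\|_\dagger^2+\|\bb q'\|_\dagger^2-\gamma^2\|\bb a'\|_\dagger^2$ and $\gamma^2\|\bb a'\|_\dagger^2\le\|\bb a'\|^2$. The result is
\[
(1+\gamma)V'\le V-\|\bb p'\|^2-\big(\gamma\|\bb p'\|_\dagger^2+\|\bb q'-\bb q\|_\dagger^2\big)-2\ip{\bb r}{\bb q'}.
\]
Since $\bb p'-\bb p=\bb q'-\bb q-\gamma\bb p'$, the bracket is at least $\frac{25}2\|\bb p'-\bb p\|^2$. Also,
\[
2|\ip{\bb r}{\bb q'}|\le4\|\bb r\|^2+\tfrac14\|\bb q'\|^2\le8\|\bb p'-\bb p\|^2+8\|\bb e\|^2+\tfrac12\|\bb p'\|^2+\tfrac\gamma2V'.
\]
Hence
\begin{equation}\label{eq:V}
(1+\gamma/2)V'\le V-\tfrac12\big(\|\bb p'\|^2+\|\bb p'-\bb p\|^2\big)+8\|\bb e\|^2 .
\end{equation}

Assumption~\ref{a:q} gives $\E|Q(u)/(1+\delta)-u|^2\le\frac\delta{1+\delta}|u|^2$. Line~4 thus multiplies the mean-square error of the public copy by at most $e^{-5}<1/60$. Before that line the error is $\bb r-\bb p'$, so
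\[
\E\|\bb e'\|^2\le\tfrac1{20}\big(\|\bb p'\|^2+\|\bb p'-\bb p\|^2+\|\bb e\|^2\big).
\]
Let $\Psi=V+9\|\bb e\|^2$. As $9(1+\gamma/2)\le10$, the last bound and \eqref{eq:V} give $(1+\gamma/2)\E\Psi'\le\Psi$.

Initially $\Psi\le2\|\bb a\|^2+9\|\hat{\bb a}-\bb a\|^2\le20[\mathsf A]^2$. At all times $\hat{\bb a}=(1-\gamma)\bb a+\bb q+\bb e$, so $[(\bb a,\hat{\bb a})]^2\le4\Psi$. Since $\log(1+\gamma/2)\ge\gamma/3$, the chosen number of iterations gives the contraction. The number of rounds is read off the algorithm. \qed

\section{The Oracles: Proof of Lemma \ref{lem:or}}

Pass from $w^i$ to $w'^i$ through $\bar w$ and $\bar w'$. Assumption~\ref{a:sm} then gives
\[
\frac1{mn}\sum_{i,j}|F_{ij}(w^i)-F_{ij}(w'^i)|^2\le\Gamma(\bb w,\bb w').
\]
The first claim in \eqref{eq:D} is clear. The second follows by Jensen's inequality, and the third by independence of the $mb$ samples.

For \eqref{eq:cor}, generate the whole sequence $\sW^{(j)}$, $j\ge0$, independently of $I$. Every $\bb w^{(j)}$ has mean $\bar w$, and $\E[\sW^{(j)}]^2\le4^{-j}[\sW]^2$. By \eqref{eq:D},
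\[
\E\|\bb c\|^2\le\sum_{j\ge1}2^j\cdot3L^2\Lambda(4^{-j}+4^{1-j})[\sW]^2=15L^2\Lambda[\sW]^2 .
\]
Moreover, $\E\bar c=\sum_{j\ge1}\E(\bar F(\bb w^{(j)})-\bar F(\bb w^{(j-1)}))$. The series telescopes to $F(\bar w)-\bar F(\bb w)$, because $\bb w^{(j)}\to\bar w$ in mean square and $\bar F$ is Lipschitz. \qed

\section{Convergence Behavior of a Stage: Proof of Lemma \ref{lem:stage}}

For the analysis we execute lines 5--7 at $t=T$ too; this does not affect the output. All iterates have finite second moments, by induction. Until $\theta\in(0,1)$ is fixed in Step~4, the constants hidden by $\lesssim$ do not depend on it.

The weights \eqref{eq:par} satisfy
\begin{equation}\label{eq:w}
\sum_{k=0}^K2^k\beta_k\le\tfrac12,\qquad \pi_0\ge\tfrac12,\qquad \beta_k\le\pi_k,\qquad \beta_k\le2\beta_{k+1}.
\end{equation}
A given time equals $t_k$ for at most $2^k$ values of $t$. Hence, for nonnegative numbers $u_t$,
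\begin{equation}\label{eq:col}
\sum_{t=1}^T(Pu)_t\le\tfrac32\sum_{t=0}^Tu_t .
\end{equation}

Let $\cC(t)=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}$, with $\cC(0)$ empty. Its members have distinct levels, and $s\in\cC(t)$ implies $s\le t<s+2^{\nu(s)}$. Put $\xi_0=\bar v_0-\bar F(\bb w_0)$, and $\xi_s=\bar d_s-\bar F(\bb w_s)+\bar F(\bb w_{s^-})$ for $s\ge1$. Since $\Mix$ preserves means, $\bar w_t=\bar u_t$ for $t\ge1$, and
\begin{equation}\label{eq:tel}
\bar v_t=\bar F(\bb w_t)+\xi_0+\Xi_t,\qquad \Xi_t=\sum_{s\in\cC(t)}\xi_s,\qquad \bb v_t^\perp=\bb v_0^\perp+\sum_{s\in\cC(t)}\tilde{\bb d}_s^\perp .
\end{equation}
For $s\ge1$, the error $\xi_s$ has mean zero given everything computed before $\bb d_s$, including $\bb w_s$. It vanishes if $\nu(s)\ge K$.

Every error will be charged to the initial disagreement $S_0$ or to the movement $\Delta$:
\[
S_0=\Lambda[\sW_0]^2+T\eta^2\|\bb v_0^\perp\|^2,\qquad \Delta=\sum_{k=0}^K\pi_k\Delta_k,\qquad \Delta_k=\sum_{t=1}^T\E|\bar w_t-\bar w_{t_k}|^2 .
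\]
We also write
\begin{gather*}
S_w=\Lambda\sum_{t=0}^T\E[\sW_t]^2,\qquad S_v=\eta^2\sum_{t=0}^T\E\|\bb v_t^\perp\|^2,\qquad S_a=\sum_{t=1}^T\E\|\bb a_t^\perp\|^2,\\
M_k=\eta^2\sum_{s\le T:\,\nu(s)=k}\E\,\Gamma(\bb w_s,\bb w_{s^-}).
\end{gather*}

\paragraph{Step 1: Disagreement.}
The intervals $[s^-,s]$ of a fixed level $k$ are disjoint and have length $2^k$. By Cauchy--Schwarz,
\[
M_k\le3\theta^2(2^k\Delta_0+S_w).
\]
The levels in $\cC(t)$ are distinct, so $\|\sum_{s\in\cC(t)}\tilde{\bb d}_s^\perp\|^2\le2\sum_{s\in\cC(t)}2^{\nu(s)}\|\tilde{\bb d}_s^\perp\|^2$. Each $s$ lies in at most $2^{\nu(s)}$ of the sets $\cC(t)$, and $\E\|\tilde{\bb d}_s^\perp\|^2\le16^{-\nu(s)}\E\|\bb d_s\|^2$ by Lemma~\ref{lem:mix}. With \eqref{eq:D} and \eqref{eq:tel}, this gives
\[
S_v\lesssim S_0+\sum_{k\ge0}4^{-k}M_k\lesssim S_0+\theta^2(\Delta+S_w).
\]
By line~7 and \eqref{eq:cor}, $\sum_{t=0}^T\E\|\bb z_t^\perp\|^2\lesssim S_w+S_v$. Line~3, Jensen's inequality and \eqref{eq:col} then give $S_a\lesssim S_w+S_v$.

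The proximal map is nonexpansive, so $\|\bb u_t^\perp\|\le\|\bb u_t-\prox_{\eta h}(\bar a_t)\|\le\|\bb a_t^\perp\|$. The input of line~4 therefore satisfies
\[
[(\bb u_t,\hat{\bb w}_{t-1})]^2\le\|\bb a_t^\perp\|^2+2[\sW_{t-1}]^2+2|\bar w_t-\bar w_{t-1}|^2 .
\]
Lemma~\ref{lem:mix} yields $S_w\le S_0+\theta(S_a+2S_w+2\Delta_0)\lesssim S_0+\theta(S_w+\Delta)$. For $\theta$ below an absolute constant, the term $\theta S_w$ can be absorbed, and
\begin{equation}\label{eq:dis}
S_w+S_v+S_a\lesssim S_0+\theta\Delta .
\end{equation}

\paragraph{Step 2: Sampling errors.}
Let $\nu(s)=k<K$. Since $K\le J$, we have $s+2^k\le T$. For each $t\in(s,s+2^k]$ we have $t_k=s$ and $t_{k+1}=s^-$, so
\[
|\bar w_s-\bar w_{s^-}|^2\le2|\bar w_t-\bar w_{t_k}|^2+2|\bar w_t-\bar w_{t_{k+1}}|^2 .
\]
Averaging over these $t$ and summing over $s$ gives $M_k\le3\theta^2(2^{1-k}(\Delta_k+\Delta_{k+1})+S_w)$. Now use \eqref{eq:D}, the inequality $mb_k\ge\beta_k^{-2}$ and \eqref{eq:w}:
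\begin{equation}\label{eq:noise}
S_\xi:=\sum_{k<K}\ \sum_{s:\,\nu(s)=k}\frac{2^k\eta^2}{\beta_k}\E|\xi_s|^2\le\sum_{k<K}2^k\beta_kM_k\lesssim\theta^2(\Delta+S_w).
\end{equation}
The $\xi_s$ with $s\ge1$ are martingale differences, so $\eta^2\sum_t\E|\Xi_t|^2\le S_\xi$.

Let $e_t=\E|\bar z_t-\bar w_t|^2$, so that $e_0=0$. By line~7 and \eqref{eq:tel},
\[
\bar z_t-\bar w_t=-\eta\big(\bar F(\bb w_t)-\bar F(\bb w_{t-1})+\Xi_t-\Xi_{t-1}+\bar c_t\big).
\]
Lemma~\ref{lem:or} and \eqref{eq:noise} therefore give
\begin{equation}\label{eq:e}
\sum_{t=1}^Te_t\lesssim\theta^2(\Delta+S_w).
\end{equation}

\paragraph{Step 3: A recursion for the means.}
Let $\bb h_t=(\bb a_t-\bb u_t)/\eta$, so that $h_t^i\in\partial h(u_t^i)$. Lines 3 and 7 give
\[
\bar z_t=(P\bar z)_t-\eta(\bar v_t+\bar c_t+\bar h_t).
\]
The function $z\mapsto|z-z^\star|^2-|z-\bar w_t|^2$ is affine, with gradient $2(\bar w_t-z^\star)$. Apply it to this identity and take expectations, using \eqref{eq:cor} and \eqref{eq:tel}. With $D_t=\E|\bar z_t-z^\star|^2$, we obtain
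\begin{equation}\label{eq:id}
D_t=(PD)_t+e_t-\sum_k\pi_k\E|\bar z_{t_k}-\bar w_t|^2-2\eta\,\E\ip{F(\bar w_t)+\bar h_t+\xi_0+\Xi_t}{\bar w_t-z^\star}.
\end{equation}
We bound the terms in turn. First, $\E|\bar z_{t_k}-\bar w_t|^2\ge\frac12\E|\bar w_t-\bar w_{t_k}|^2-e_{t_k}$.

Second, monotonicity of $\partial h$ gives $\ip{\bb h_t+F(z^\star)}{\bb u_t-z^\star}\ge0$. Split this into means and disagreements, and use strong monotonicity of $F$ and $\eta\bb h_t^\perp+\bb u_t^\perp=\bb a_t^\perp$:
\[
\ip{F(\bar w_t)+\bar h_t}{\bar w_t-z^\star}\ge\mu|\bar w_t-z^\star|^2-\ip{\bb h_t^\perp}{\bb u_t^\perp}\ge\mu|\bar w_t-z^\star|^2-\frac{\|\bb a_t^\perp\|^2}{4\eta}.
\]

Third, $-2\eta\ip{\xi_0}{\bar w_t-z^\star}\le\eta\mu|\bar w_t-z^\star|^2+\eta|\xi_0|^2/\mu$.

Finally, let $s\in\cC(t)$ have level $k<K$. Then $\E\ip{\xi_s}{\bar w_s-z^\star}=0$, and either $s=t$ or $s=t_k$. In both cases,
\[
-2\eta\,\E\ip{\xi_s}{\bar w_t-z^\star}=-2\eta\,\E\ip{\xi_s}{\bar w_t-\bar w_s}\le\frac{\pi_k}4\E|\bar w_t-\bar w_{t_k}|^2+\frac{4\eta^2}{\beta_k}\E|\xi_s|^2 .
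\]

Each level occurs at most once in $\cC(t)$. Hence \eqref{eq:id} becomes $D_t\le(PD)_t-A_t+B_t$, where
\begin{align*}
A_t&=\tfrac14\sum_k\pi_k\E|\bar w_t-\bar w_{t_k}|^2+\eta\mu\,\E|\bar w_t-z^\star|^2,\\
B_t&=e_t+(Pe)_t+\tfrac12\E\|\bb a_t^\perp\|^2+\frac\eta\mu|\xi_0|^2+\sum_{s\in\cC(t),\ \nu(s)<K}\frac{4\eta^2}{\beta_{\nu(s)}}\E|\xi_s|^2 .
\end{align*}
Both are nonnegative. By \eqref{eq:col} and \eqref{eq:dis}--\eqref{eq:e}, there is an absolute constant $C$, independent of $\theta$, such that
\[
\sum_tB_t\le C(S_0+\theta\Delta)+T\eta|\xi_0|^2/\mu .
\]

\paragraph{Step 4: Unrolling the recursion.}
Consider the Markov chain that starts at $T$, moves from $t$ to $t_k$ with probability $\pi_k$, and stops at $0$. If $q_t$ is its probability of visiting $t$, repeated substitution gives
\[
0\le D_T\le D_0+\sum_{t=1}^Tq_t(B_t-A_t).
\]
The chain misses $s$ only by a move with $t_k<s<t$. There is no such $t$ for $k=0$, and there are fewer than $2^k$ for $k\ge1$. Each $t$ is visited at most once, so $1-q_s\le\sum_{k=1}^K2^k\beta_k\le\frac12$. Consequently
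\[
\frac\Delta8+\frac{\eta\mu}2\sum_{t=1}^T\E|\bar w_t-z^\star|^2\le|\bar w_0-z^\star|^2+\frac{T\eta}\mu|\xi_0|^2+C(S_0+\theta\Delta).
\]
Fix $\theta$ so that \eqref{eq:dis} holds and $C\theta\le1/16$. Since $\eta\mu=\theta/\kappa\le1$, the last display and \eqref{eq:dis} give
\[
S_w+\eta\mu\sum_{t=1}^T\E|\bar w_t-z^\star|^2\lesssim\cE(\sW_0)+\frac{T\eta}\mu\big(|\xi_0|^2+\|\bb v_0^\perp\|^2\big).
\]
The bracket equals $\|\bb v_0-\bar F(\bb w_0)\|^2$. By convexity, the left side is at least $\eta\mu T\,\E\,\cE(\sW^+)$. This proves \eqref{eq:stage}.

\paragraph{Step 5: Cost.}
At most $T2^{-k}$ steps have level $k$. The levels $k<K$ therefore take at most
\[
2T\sum_{k<K}2^{-k}\Big(1+\frac{2^{8+(K+3k)/2}}m\Big)\lesssim T+\frac{T2^K}m\lesssim T+T\sqrt{\frac nm}
\]
gradient rounds. If $K=J$, no step $t<T$ has level at least $K$. Otherwise there are at most $T/\sqrt{mn}$ such steps, each costing $2n$. Each correction takes two gradient rounds.

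In units of $(1+\delta)\sqrt{\kappa_g}$ communication rounds, line~4 costs $O(\log(2\Lambda))$, line~6 costs $O(1+\nu(t))$, and line~7 costs $O(\E I)=O(1)$ in expectation. Since $\sum_t\nu(t)\le T$, the lemma follows. \qed

\section{Proof of Theorem \ref{thm:main}}

Put $\phi_\ell=2^{-\ell}\Phi_0$. We prove by induction that
\begin{equation}\label{eq:ind}
\E\,\cE(\sW^\ell)\le\phi_\ell,\qquad \E[\sV^{\ell-1}]^2\le\frac{\mu^2\phi_{\ell-1}}{8C_1}.
\end{equation}
Both hold for $\ell=0$. Suppose that they hold up to $\ell$. For $1\le s\le\ell$,
\begin{equation}\label{eq:gam}
\E\,\Gamma(\bb w^s,\bb w^{s-1})\le6L^2(\phi_s+\phi_{s-1})=18L^2\phi_s .
\end{equation}

\paragraph{The mean of $\bb v^\ell$.}
Since $\Mix$ preserves means, $\bar v^\ell=\bar y^\ell$. Let $j=\ell\bmod H$. If $j=0$, then $\bar v^\ell=\bar F(\bb w^\ell)$. Otherwise $H\ge2$, and $\bar v^\ell-\bar F(\bb w^\ell)$ is a sum of $j\le H-1$ martingale differences. By \eqref{eq:D}, \eqref{eq:gam} and the choice of $H$,
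\[
\E|\bar v^\ell-\bar F(\bb w^\ell)|^2\le\sum_{s=1}^j\frac{18L^2\,2^{-s}\phi_{\ell-j}}{mn\,2^{-s/2}}\le\frac{22\cdot2^HL^2\phi_\ell}{mn}\le\frac{\mu^2\phi_\ell}{8C_1}.
\]

\paragraph{The disagreement of $\bb v^\ell$.}
We claim that $\E\|\bb y^\ell-\bb y^{\ell-1}\|^2\le441\chi_\ell L^2\phi_\ell$. For $\ell=0$ this follows from the definition of $\Phi_0$. For $j\ne0$ it follows from \eqref{eq:D} and \eqref{eq:gam}. In the remaining case,
\[
\bb y^\ell-\bb y^{\ell-1}=\sum_{s=\ell-H+1}^{\ell}\cD_\infty(\bb w^s,\bb w^{s-1})-\sum_{s=\ell-H+1}^{\ell-1}(\bb y^s-\bb y^{s-1}).
\]
By Minkowski's inequality, its root mean square is at most $2\sqrt{18}\,L\sum_{s>\ell-H}\sqrt{\phi_s}\le21L\sqrt{2^H\phi_\ell}$. This proves the claim.

Also, $\E[\sV^{\ell-1}]^2\le L^2\phi_\ell$. The input of $\Mix$ in line~4 thus has expected squared seminorm at most $1000\chi_\ell L^2\phi_\ell$. Lemma~\ref{lem:mix} gives $\E[\sV^\ell]^2\le\mu^2\phi_\ell/(8C_1)$.

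Lemma~\ref{lem:stage}, applied conditionally on its input, now yields
\[
\E\,\cE(\sW^{\ell+1})\le(\tfrac14+\tfrac18+\tfrac18)\phi_\ell=\phi_{\ell+1}.
\]
This completes the induction, and \eqref{eq:ind} at $\ell=R$ is the accuracy claim.

\paragraph{Cost.}
Let $\omega=\sqrt{mn}/\kappa$. Line~3 of Algorithm~\ref{alg:main} takes $O(n+nR/H+R)$ gradient rounds in total, and $H\gtrsim\log(1+\omega)$. Each stage takes $O(\kappa+n/\omega)$ gradient rounds, and $\omega\ge\log(1+\omega)$. The total is $O(G)$. The inequality in \eqref{eq:G} follows from $\log(1+\omega)\ge\omega/(1+\omega)$.

Since $\sum_{\ell<R}\log_2\chi_\ell\le R$, line~4 takes $O((1+\delta)\sqrt{\kappa_g}\,R\log(2\kappa))$ communication rounds in total. This is dominated by the bound of Lemma~\ref{lem:stage} for the $R$ stages. \qed

\section{Proof of Proposition \ref{prop:lower}}

Take $\mu=1$, $L=\kappa$, $z_0=0$, $g=r=0$ and $d_x=d_y=d$. Let $\hat z$ be the mean of the nodes' outputs. In every instance below, $F_i(0)=F(0)$ for all $i$, so $\Phi_0\le2|z^\star|^2$. The guarantee then implies $\E X\le2\epsilon$ for
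\[
X=|\hat z-z^\star|^2/|z^\star|^2,
\]
also when the instance is random.

\paragraph{Step 1: $\tau\ge n$.}
Let $f_{ij}=\frac12|x|^2-\frac12|y|^2-(\sigma+B\zeta_{ij})x_1$. Here $\sigma$ is a uniform sign, and the vectors $(\zeta_{ij})_j$ are independent standard Gaussians on the sum-zero subspace of $\R^n$. The solution is $\sigma$ times the first basis vector.

If $\tau<n$, each node reads at most $n-1$ of its coefficients. By exchangeability, we may assume that it reads them in order. Given $\sigma$, these coefficients form a nondegenerate Gaussian vector with all means equal to $\sigma$. The total variation distance between the two possible laws tends to $0$ as $B\to\infty$. Thus $\E X\ge1/2$ for large $B$, a contradiction.

\paragraph{Step 2: A random bilinear family.}
Let $M\ge2$ and $\lambda=\kappa/2$. Define $\rho\in(0,1)$ and $q$ by
\[
\rho^{-1}-\rho=\frac M{\lambda\sqrt{M-1}},\qquad q=\frac\rho{\sqrt{M-1}}.
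\]
Then $\rho^{-1}\le1+3\sqrt M/\kappa$, so
\begin{equation}\label{eq:rho}
\log(1/\rho)\le3\log(1+\sqrt M/\kappa).
\end{equation}
Let $A_1,\dots,A_M$ be independent Haar orthogonal $d\times d$ matrices, and set
\[
\psi_j(x,y)=\tfrac12|x|^2+\lambda\,y^\top A_jx-\tfrac12|y|^2-(1+\lambda q)x_1 .
\]
The operator of $\psi_j$ has Lipschitz constant $\sqrt{1+\lambda^2}\le\kappa$.

The map $S_j(x,y)=(A_j^\top y,A_jx)$ is a symmetric orthogonal involution that exchanges the $x$ and $y$ blocks. A \emph{word} is a string over $\{1,\dots,M\}$ without equal adjacent letters. Let $e_\emptyset$ be the first basis vector, and let $e_{wj}=S_je_w$. Put $U_k=(-1)^{k(k-1)/2}\sum_{|w|=k}e_w$.

\paragraph{Step 3: What the algorithm can learn.}
A gradient round is simulated by two \emph{phases} of products $S_jv$, the first with all $v$ in the $x$ block and the second with all $v$ in the $y$ block. Let $N$ bound the number of these \emph{original} products. Fix a large $k_1$. After $\hat z$ is output, add $k_1$ further phases that compute all $e_w$ with $|w|\le k_1$. Below, $o(1)$ refers to the limit $d\to\infty$ followed by $k_1\to\infty$.

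Process the products in order. Replace each query to $S_j$ by its normalized component orthogonal to all earlier queries and answers of $S_j$, and drop it if that component is zero. No information is lost. We obtain triples $(j_s,v_s,u_s)$, $s\ge1$, with $u_s=S_{j_s}v_s$. For each $j$, the set $\{v_s,u_s:j_s=j\}$ is orthonormal, and its span contains every query to $S_j$. Put $u_0=e_\emptyset$. Write $s'\prec s$ if $s'=0$ or if $s'$ belongs to an earlier phase than $s$.

By invariance of Haar measure and induction over the products, the unrevealed part of each $A_j$ is conditionally a Haar isometry between the unrevealed subspaces. So, given the past, $u_s$ is uniform on the unit sphere of a subspace whose dimension tends to infinity with $d$. The number of products is bounded independently of $d$. Markov's inequality therefore gives an event of probability at least $1/2$ on which
\[
\ip{u_s}{u_{s'}}=o(1)\ \ (s\ne s'),\qquad \ip{u_{s'}}{v_s}=o(1)\ \ (s'\not\prec s),\qquad \ip{u_s}{\hat z}=o(1)|\hat z|\ \ (s\text{ not original}).
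\]
For $s$ and $s'$ in the same phase, the middle product is zero because the vectors lie in different blocks. We work on this event.

Define $c_{\emptyset,s}=\mathbf 1[s=0]$ and, for words $wj$,
\[
c_{wj,0}=0,\qquad c_{wj,s}=\mathbf 1[j_s=j]\sum_{s'\prec s}c_{w,s'}\ip{u_{s'}}{v_s}\quad(s\ge1).
\]
These numbers are bounded independently of $d$. We claim that $e_w=\sum_sc_{w,s}u_s+o(1)$ for $|w|\le k_1$. Indeed, $e_w$ was a query to $S_j$, so
\[
e_{wj}=\sum_{s:\,j_s=j}\big(\ip{e_w}{v_s}u_s+\ip{e_w}{u_s}v_s\big).
\]
Since $w$ does not end in $j$, the induction hypothesis gives $\ip{e_w}{u_s}=o(1)$ and $\ip{e_w}{v_s}=c_{wj,s}+o(1)$. The claim has three consequences.
\begin{enumerate}
\item[(i)] The $e_w$ are orthonormal up to $o(1)$. Common last letters cancel in an inner product, and the remaining words have disjoint sets of nonzero coefficients.
\item[(ii)] We have $\ip{\hat z}{e_w}=o(1)|\hat z|$ unless the letters of $w$ occur, in order, as indices of original products in strictly increasing phases.
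\item[(iii)] We have $\ip{\hat z}{U_k}^2\le(\binom Nk+o(1))|\hat z|^2$.
\end{enumerate}
For (iii), let $C_{k,s}=\sum_{|w|=k}c_{w,s}$ and $R_k(s)=\sum_{s'\le s}C_{k,s'}^2$. For $s\ge1$, the number $C_{k+1,s}$ is the inner product of the unit vector $v_s$ with a sum of terms $C_{k,s'}u_{s'}$ over some $s'<s$. Hence $R_{k+1}(s)\le R_{k+1}(s-1)+R_k(s-1)+o(1)$. We have $R_0\equiv1$ and $R_k(0)=0$ for $k\ge1$, so Pascal's rule gives $R_k(s)\le\binom sk+o(1)$. Only $u_0$ and the original answers contribute to $\ip{\hat z}{U_k}$, which proves (iii).

\paragraph{Step 4: The solution.}
In both uses below, $f=\frac1M\sum_j\psi_j$. Then $F(z)=z+\frac\lambda M\mathcal Bz-(1+\lambda q)U_0$, where $\mathcal B=\mathrm{diag}(I,-I)\sum_jS_j$. Since $S_j^2=I$,
\[
\mathcal BU_0=-U_1,\qquad \mathcal BU_1=-U_2+MU_0,\qquad \mathcal BU_k=-U_{k+1}+(M-1)U_{k-1}\quad(k\ge2).
\]
Because $q^{-1}-(M-1)q=M/\lambda$, we get
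\[
F\Big(\sum_{k<k_1}q^kU_k\Big)=-\frac\lambda M\big(q^{k_1-1}U_{k_1}+(M-1)q^{k_1}U_{k_1-1}\big).
\]
There are $M(M-1)^{k-1}$ words of length $k\ge1$, so the right side is $o(1)$ by (i). Strong monotonicity gives $z^\star=\sum_{k<k_1}q^kU_k+o(1)$.

Let $\alpha=\frac M{(M-1)(1-\rho^2)}\ge1$. For fixed $k_0\ge1$, put $Y=\sum_{k_0\le k<k_1}q^kU_k$. Then
\begin{equation}\label{eq:Y}
|z^\star|^2\le\alpha+o(1),\qquad |Y|^2=\alpha\rho^{2k_0}+o(1),\qquad \ip{z^\star}Y=\alpha\rho^{2k_0}+o(1).
\end{equation}
We may assume $|\hat z|\le2|z^\star|$, since otherwise $X\ge1$. In each case below we show that $X\ge\rho^a/4$ on the event of Step~3, for some $a>0$. Then $\rho^a\le16\epsilon\le\sqrt\epsilon$, that is,
\begin{equation}\label{eq:fin}
a\log(1/\rho)\ge\tfrac12\log(1/\epsilon).
\end{equation}

\paragraph{Step 5: The term $\kappa\log(1/\epsilon)$.}
Take $M=2$ and $f_{ij}=(\psi_1+\psi_2)/2$ for all $i,j$. There are $2\tau$ original phases. For $k_0=2\tau+1\le3\tau$, (ii) gives $\ip{\hat z}Y=o(1)$. By \eqref{eq:Y} and Cauchy--Schwarz, $X\ge\rho^{6\tau}-o(1)$. Now \eqref{eq:rho} and \eqref{eq:fin} give $\tau\gtrsim\kappa\log(1/\epsilon)$. If $mn=2$, this finishes the proof.

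\paragraph{Step 6: The remaining term.}
Take $M=mn\ge3$ and assign a different $\psi_j$ to each component. Then $N=2m\tau$. Recall that $\tau\ge n$.

Suppose first that $\rho\ge1/2$. Let $k_0=\lceil400e\tau/n\rceil\le1100\tau/n$. For $k\ge k_0$ we have $\binom Nk\le(eN/k)^k\le((M-1)/100)^k$. By (iii),
\[
|\ip{\hat z}Y|\le2\sqrt\alpha\sum_{k\ge k_0}(\rho/10)^k+o(1)\le\tfrac49\alpha\rho^{2k_0}+o(1).
\]
With \eqref{eq:Y}, this gives $X\ge(5/9)^2\rho^{2k_0}-o(1)$.

Suppose next that $\rho<1/2$, so that $\alpha\le2$. Let $k=\lceil8\tau/n\rceil\le9\tau/n$. Since $\lfloor(M-1)/2\rfloor\ge M/4$, the original products can be split into $k$ consecutive groups of size at most $(M-1)/2$. Consider the words of length $k$ whose $i$-th letter is not an index in the $i$-th group, for every $i$. There are at least $((M-1)/2)^k$ of them. None is a subsequence of the original indices, because by induction its $i$-th letter could only be matched after the $i$-th group. For each such word, (i) and (ii) give $|\ip{z^\star-\hat z}{e_w}|=q^k+o(1)$. Summing the squares,
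\[
X\ge\tfrac12(\rho^2/2)^k-o(1)\ge\tfrac12\rho^{3k}-o(1).
\]

In both cases \eqref{eq:fin} holds with $a=2200\tau/n$. By \eqref{eq:rho},
\[
\tau\gtrsim\frac{n\log(1/\epsilon)}{\log(1+\sqrt{mn}/\kappa)}.
\]
Together with Steps 1 and 5, this gives $\tau=\Omega(G)$. Only the finitely many $\tau\le G$ matter, so the required dimension depends only on $m,n,\kappa$ and $\epsilon$. \qed

\end{document}
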